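\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Vc}{V_{\mathrm{cov}}}
\newcommand{\ans}{\mathrm{ans}}

\title{Cutting Without a Trace: Achievability Limits of\\ Deletion-Based Antidistillation for Markov Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
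\maketitle

\begin{abstract}
A provider can hinder distillation by deleting passages from a reasoning trace before releasing it. Existing theory bounds how visible such deletions are, but does not say how much they can harm a student that adapts to them. We answer this question for teachers that are finite-order Markov sources with transition probabilities bounded below. Suppose that each released trace has $N$ tokens, that $k$ bursts totalling $\rho N$ tokens are deleted on average, and that the KL detectability is at most $\varepsilon$. Let $k\to\infty$ with $k=o(N)$, keeping $\rho$ and the class of teachers fixed. We show that the worst-case KL loss of the best student with unlimited data is $\min\{\varepsilon,\,k\log(1+\rho)\}$ up to an absolute constant factor, and is $(1+o(1))\varepsilon$ when the first term is the smaller. The lower bound comes from a \emph{covert} defense, whose traces are distributed exactly as the clean traces of another teacher. It rests on a non-asymptotic simulation theorem: every trace distribution at KL divergence $D$ from the teacher can be produced exactly by deleting at most $D/h+1$ bursts on average, for any $h>0$. The raw output needed is $e^h$ times as long, plus a teacher-dependent waiting time per burst. Finally, in the same limit and with no bound on detectability, we find the exact worst-case loss of a maximum-likelihood student. It is $(1+o(1))k\psi(\rho)$ for an explicit function with $\psi(\rho)\sim\rho\log(1/\rho)$ as $\rho\to0$. In this model, visible deletions therefore gain an unbounded factor over covert ones against ordinary fine-tuning, but only a constant factor against the best student.
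\end{abstract}

\section{Introduction}

Reasoning traces help users to check a model's answers, and they help third parties to copy the model. \emph{Antidistillation} tries to keep the first benefit and remove the second. The first defenses changed the teacher's sampling distribution at every token \citep{savani,doge}. They can leave artifacts that a distiller recognizes and filters out.

\citet{hartman} proposed to treat detectability as a constraint in a max-min game between provider and student, and to replace dense perturbations by a few deletions. Their method, TARS, removes influential sentences called thought anchors \citep{bogdan}. They model the teacher as an $m$-order Markov source with transition probabilities at least $\gamma$. They prove that deleting $k$ bursts according to a mask $S$ moves the law of the trace $X$ by at most $km\log(1/\gamma)+I(X;S)$ in KL divergence, and they leave the achievability limits of the game open.

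An upper bound on visibility does not tell a provider whether deletions are worth using. Can a few deletions do what a dense perturbation does? Must the cuts leave statistical evidence? How much of the damage survives a student that knows the defense and can filter, re-query and retrain at will? We answer these questions in the same Markov model. Below, $N$ is the length of a released trace, $k$ and $\rho N$ bound the expected numbers of deleted bursts and deleted tokens, and $\varepsilon$ bounds the KL detectability. Our contributions are as follows:
\begin{enumerate}
\item \textbf{Value of the Game:} For a fixed class of teachers and fixed $\rho$, as $k\to\infty$ with $k=o(N)$, the minimax KL loss of the student is between $1-o(1)$ and $40$ times $\min\{\varepsilon,k\log(1+\rho)\}$. The constants do not depend on the alphabet, $m$, $\gamma$ or $\rho$. The lower bound uses a defense that cannot be detected from any number of traces without knowledge of the teacher.
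\item \textbf{Exact Simulation by Deletions:} Any law on traces at divergence $D$ from a Markov teacher can be obtained exactly with $D/h+1$ expected bursts. The expected raw length is at most $e^h(N+\tau(D/h+1))$, where $\tau$ is a return time of the teacher. For Markov targets in the limit above, no deletion rule uses fewer bursts by more than a factor $4+o(1)$ at the same length overhead.
\item \textbf{Exact Limit for Fine-Tuning:} In the same limit, with $\varepsilon=\infty$, the largest loss that deletions can inflict on a maximum-likelihood student is $(1+o(1))k\psi(\rho)$, where
\begin{equation}\label{eq:psi}
\psi(\rho)=\min_{s\in\mathbb R}\ \frac{s\,(1+\rho e^{s})}{e^{s}-1}.
\end{equation}
\end{enumerate}

\section{Related Work}

\textbf{Antidistillation}: Antidistillation Sampling \citep{savani} and DOGe \citep{doge} alter generation, while TARS \citep{hartman} edits finished traces. \citet{diao} correlate the randomness of different responses, whereas our defense treats responses independently. \citet{allouah} and \citet{libon} show that the apparent strength of a defense depends on how the attacker adapts. \citet{ghazi} prove that an unbounded attacker can distill any server that is accurate in total variation, and they build defenses from computational hardness. Our elementary bound of $\varepsilon$ on the value is the KL counterpart of their first result. That bound says nothing when $\varepsilon$ is large, and it does not identify what a restricted set of edits can achieve. To our knowledge, no achievability theorem was known for deletion defenses, nor any lower bound on the number of bursts needed against an optimal student.

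\textbf{Exact Sampling}: Speculative decoding turns draft tokens into exact samples from a target by rejecting and correcting tokens \citep{leviathan}. Our rule borrows the capped likelihood-ratio weight, the residual and the fallback probability of block verification \citep{sun}. It adds a floor on the weight, enforced by the Russian roulette of Monte Carlo simulation \citep{kahn}, and it takes every correction token from the teacher's own stream. Trade-offs between KL divergence and the logarithm of a sampling budget also appear in blockwise best-of-$n$ decoding \citep{mudgal} and in limits on draft trees \citep{pan}. A deletion rule differs from these procedures because it has a single stream, cannot rewind it, and may choose its cuts after seeing all of it. Our converses must therefore cover overlapping candidate segments and unlimited lookahead.

\textbf{Data Poisoning and Transport}: The inequality of \citet{marton} turns a product law on $N$ tokens into any law at divergence $D$ with $\sqrt{ND/2}$ expected substitutions. The order $\sqrt{ND}$ is necessary already for biased coins. Such concentration bounds give poisoning attacks on arbitrary learners \citep{mahloujifar}. Our simulation theorem is an analogue for bursts in which the number of edits does not grow with $N$, although the bursts are long. Measuring robustness by the set of models consistent with corrupted data follows \citet{donoho}. Two of our converses use a discrete version of the upward truncated variation, whose Brownian growth rate is known \citep{lochowski}. The related recursion goes back to \citet{page} and the path decomposition to \citet{neveu}. We prove the discrete statement that we need.

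\section{Formulation}\label{sec:formulation}

\textbf{Teachers.} Fix a finite alphabet $\cA$ with $|\cA|\ge2$, an order $m\ge0$ and $0<\gamma<1/|\cA|$. Let $\cT$ be the set of $m$-order Markov sources $P$ whose kernels satisfy $p(a\mid c)\ge\gamma$ for all contexts $c\in\cA^m$ and tokens $a$. A fixed prompt supplies the first context. For a string $y$, let $c(y)$ be the last $m$ tokens of the prompt followed by $y$, and put $p(a\mid y)=p(a\mid c(y))$. The teacher produces a stream $X_1,X_2,\dots$ with contexts $c_t=c(X_{<t})$. We write $P_N$ for the law of the first $N$ tokens. The \emph{return time} $\tau$ is the largest expected time, from any context, until a prescribed token is produced in a prescribed context. It satisfies $\tau\le(m+1)\gamma^{-(m+1)}$.

\textbf{Defenses.} A \emph{deletion rule} reads the stream up to a stopping time $T$, keeps $N$ of the $T$ tokens, and releases them in order as $Y$. It may use private randomness, and the choice of tokens may depend on everything it has read. Let $b$ be the number of maximal deleted intervals, or \emph{bursts}. The rule has \emph{budget} $(k,\rho)$ if
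\[
\E\, b\le k\qquad\text{and}\qquad \E\, T\le(1+\rho)N .
\]
Let $\cB(P)$ be the set of laws of $Y$ obtainable from $P$ within this budget. As in \citet{hartman}, the detectability of a released law $Q$ is its divergence from clean traces of the same length. We put
\[
\cB_\varepsilon(P)=\{Q\in\cB(P):\KL(Q\parallel P_N)\le\varepsilon\}.
\]
This notion describes a detector that knows the teacher, which a distiller does not. We call $Q$ \emph{covert} if $Q=P'_N$ for some $P'\in\cT$. If a test has false-alarm probability at most $\alpha$ on every clean teacher, then it flags a covert defense with probability at most $\alpha$, however many traces it sees.

\textbf{The game.} The provider announces a rule for each teacher and applies it independently to each query. The student knows the rules and has unlimited traces, so it knows $Q$. It outputs any law $\hat P$ on $\cA^N$ and suffers the loss $\KL(\hat P\parallel P_N)$, which charges it for generating traces that the teacher would not. Since a student could hard-code a known teacher, we take the worst case over $\cT$. The provider does best by picking a law $Q$ and sending to it every teacher that can reach it. The value is thus
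\begin{equation}\label{eq:value}
V=\sup_{Q}\ \inf_{\hat P}\ \sup_{P\in\cT:\ Q\in\cB_\varepsilon(P)}\KL(\hat P\parallel P_N),
\end{equation}
where $Q$ ranges over laws that some teacher can reach. Let $\Vc$ be the same quantity with $Q$ restricted to covert laws. The infimum covers every filtering, re-querying and training procedure.

Our asymptotic statements refer to the \emph{sparse regime}:
\begin{equation}\label{eq:regime}
\cA,\ m,\ \gamma\text{ and }\rho>0\text{ are fixed},\qquad N\to\infty,\qquad k\to\infty,\qquad k/N\to0 .
\end{equation}
The level $\varepsilon\in(0,\infty]$ may depend on $N$ arbitrarily. Logarithms are natural.

\section{Method}

\subsection{Hiding the Cuts}

Let $Q$ be the law that we wish to release, with next-token probabilities $q(a\mid y)$. It need not be Markov. One could correct the teacher token by token, but that cuts the stream at every correction. One could also reject whole traces, but that can require exponentially many attempts.

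Our rule lies between these two. It extends a tentative trace while tracking a weight $w$, the conditional probability that the whole tentative trace will be kept. The weight is multiplied by the likelihood ratio of each new token and is confined to the interval $[e^{-h},1]$. If it would exceed $1$, the teacher supplies too little of some token, and a cut is needed to make up the shortfall. If it would fall below $e^{-h}$, the attempt is either promoted to weight $e^{-h}$ or abandoned.

The floor limits waste, since each token read in an attempt had probability at least $e^{-h}$ of extending a prefix that is kept. After a cut, the rule waits until the teacher returns to the context in which the cut was made, so the splice leaves no mismatch. The weight then restarts at the floor. It must gain $h$ nats before the next cut, which suggests one cut per $h$ nats of divergence.

\subsection{The Deletion Rule}

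Algorithm~\ref{alg:rule} gives the rule. One pass through its outer loop is a \emph{trial}. The string $y$ has been committed, and $o$ is the token that must follow it. All tokens of $y$ and $z$ are tokens of the stream, and whatever is not finally released is deleted. We take $0/0=0$.

\begin{algorithm}[h]
\caption{Produces a sample of $Q$ as a subsequence of the teacher's stream.}\label{alg:rule}
\begin{algorithmic}[1]
\Require teacher kernel $p$, target kernel $q$, length $N$, floor $\nu=e^{-h}$
\State $y\gets$ empty string; \ $o\gets$ none
\Loop
 \If{$o=$ none} \ $z\gets y$; \ $w\gets1$
 \Else \ read tokens until $o$ is produced in context $c(y)$; \ $z\gets yo$; \ $w\gets\nu$\label{line:wait}
 \EndIf
 \State $\mathit{fallback}\gets\bot$
 \While{$|z|<N$ and $w>0$}
  \State $e(a)\gets\big(w\,q(a\mid z)-p(a\mid z)\big)_+$ for $a\in\cA$; \ $e\gets\sum_a e(a)$
  \State with probability $e/(1-w+e)$: draw $a$ with probability $e(a)/e$ and set $\mathit{fallback}\gets(z,a)$
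  \State read the next token $x$; \ $w\gets\min\{1,\ w\,q(x\mid z)/p(x\mid z)\}$; \ $z\gets zx$
  \If{$w<\nu$} \ set $w\gets\nu$ with probability $w/\nu$, and $w\gets0$ otherwise
  \EndIf
 \EndWhile
 \State with probability $w$: \Return $z$
 \If{$\mathit{fallback}\ne\bot$} \ $(y,o)\gets\mathit{fallback}$
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Informal]\label{inf:sim}
For a teacher in $\cT$, a law $Q$ at divergence $D$ from it, and any $h>0$, Algorithm~\ref{alg:rule} releases an exact sample of $Q$. On average it deletes at most $D/h+1$ bursts and reads at most $e^h(N+\tau(D/h+1))$ tokens.
\end{theorem}

For a Markov teacher, any defense that modifies sampling can therefore be replaced by deletions without changing what users or students see. The cost per trace is one evaluation of $p$ and $q$ for each token read within a trial. Two other choices of $Q$ are useful.

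\begin{corollary}[Informal]\label{inf:cor}
For a teacher in $\cT$ and the lengths in Theorem~\ref{inf:sim}, the following hold.
\begin{enumerate}
\item Suppose that a public base model has divergence $D$ from the teacher, conditionally on the final answer. Then $D/h+1$ expected bursts preserve the law of the answer and make the trace statistically useless to a student that already has the answers and the base model.
\item Any event of probability $\mu$ can be forced with certainty using $\log(1/\mu)/h+1$ expected bursts.
\end{enumerate}
\end{corollary}

\section{Theoretical Analysis of the Game}

\subsection{Against the Best Student}

We first determine which pairs of teachers can be confused. This statement does not involve a loss, so it applies to any subclass of teachers and any measure of student quality.

\begin{theorem}[Informal]\label{inf:conf}
In the sparse regime, let two teachers in $\cT$ be at divergence $D$, and put $\Delta=k\log(1+\rho)$. If $D$ is below $\Delta$, then deletions turn one exactly into the other. If $D$ is above $4\Delta$, they cannot. If $D$ is above $40\Delta$, the two teachers can be told apart even when both are edited.
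\end{theorem}

The converses use the fact that deletions leave the stream intact between cuts. A stretch of the released trace that favors the wrong teacher must either have occurred in the raw stream or contain a cut. The first source is limited by $\rho$ and the second by $k$.

\begin{theorem}[Informal]\label{inf:value}
In the sparse regime, both $V$ and $\Vc$ equal $\min\{\varepsilon,k\log(1+\rho)\}$ up to an absolute constant factor. Both equal $(1+o(1))\varepsilon$ when $\varepsilon\le k\log(1+\rho)$.
\end{theorem}

So once $k\log(1+\rho)$ reaches the detectability budget, restricting the provider to covert deletions costs nothing to first order. For small $\rho$ and large $\varepsilon$, the value has order $k\rho$. The lengths of the bursts do not enter the fixed-mask bound of \citet{hartman}, but here they matter as much as the number of bursts.

\subsection{Against Supervised Fine-Tuning}

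The \emph{SFT student} fits an $m$-order Markov source to unlimited released traces by maximum likelihood. For this student we obtain the exact constant.

\begin{theorem}[Informal]\label{inf:sft}
In the sparse regime, for every teacher in $\cT$ and with no bound on detectability, the largest loss that a deletion rule can inflict on the SFT student is $(1+o(1))k\psi(\rho)$.
\end{theorem}

We have $\psi(1)=2$, $\psi(\rho)\sim\log\rho$ as $\rho\to\infty$, and $\psi(\rho)\sim\rho\log(1/\rho)$ as $\rho\to0$. Table~\ref{tab:summary} collects the results. For large $\rho$ its four entries agree to first order, since each lies between $\log(1+\rho)$ and $\psi(\rho)$. For small $\rho$, the provider can hurt fine-tuning by an extra factor of order $\log(1/\rho)$ by removing the most extreme passages. A covert defense cannot obtain this factor, and the best student does not suffer it.

\begin{table}[h]
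\centering
\caption{Worst-case student loss divided by $k$ in the sparse regime with $\varepsilon=\infty$, up to $o(1)$.}\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Defense & Best student & SFT student\\
\midrule
Covert deletions & $1$ to $4$ times $\log(1+\rho)$ & $1$ to $4$ times $\log(1+\rho)$\\
Arbitrary deletions & $1$ to $40$ times $\log(1+\rho)$ & $\psi(\rho)$\\
\bottomrule
\end{tabular}
\end{table}

Appendix~\ref{app:proofs} gives formal versions of all these statements and proves them.

\section{Conclusion \& Discussion}

For Markov teachers in the sparse regime, a budget of $k$ bursts and overhead $\rho$ is worth a KL ball of radius about $k\log(1+\rho)$. The provider can spend this budget without leaving artifacts, and no deletion rule does more than a constant factor better against an optimal student. An evaluation against plain fine-tuning can overstate the worth of a deletion defense by an unbounded factor.

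The results have limits. The return time $\tau$ can be exponential in $m$, so our rule is economical only when the teacher revisits its contexts often compared with the spacing of the cuts. We make no claim about transformers with long memory. Budgets hold in expectation. The converses thus cover fixed budgets too, but exact simulation uses a raw trace of random length. Our students are limited by information alone, and the value is measured in KL divergence rather than task accuracy. Finally, we have not found the exact constant for the best student at fixed $\rho$ when $\varepsilon>k\log(1+\rho)$.

\subsection*{Reproducibility statement}
The paper contains no experiments. Apart from standard facts on martingales and finite Markov chains, the only external result used in the proofs is the martingale central limit theorem, which is stated in Appendix~\ref{app:facts}.

\appendix

\section{Proofs}\label{app:proofs}

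\subsection{Exact Simulation}

\begin{theorem}[Formal version of Theorem~\ref{inf:sim}]\label{thm:sim}
Let $P\in\cT$, $N\ge1$ and $h>0$. Let $Q$ be any law on $\cA^N$, and put $D=\KL(Q\parallel P_N)$. Then Algorithm~\ref{alg:rule} is a deletion rule with $Y\sim Q$ and
\[
\E\,b\le \frac Dh+1,\qquad \E\,T\le e^h\Big(N+\tau\Big(\frac Dh+1\Big)\Big).
\]
\end{theorem}

\begin{proof}
Put $\nu=e^{-h}$. We compare the algorithm with an \emph{ideal chain} on pairs $(z,w)$, which starts from the empty string and $w=1$. While $|z|<N$, the chain draws $a\sim q(\cdot\mid z)$, computes $\tilde w=w\,q(a\mid z)/p(a\mid z)$, and appends $a$ to $z$. It then updates the weight as follows.
\begin{itemize}
\item If $\tilde w\le1$, the new weight is $\max\{\tilde w,\nu\}$.
\item If $\tilde w>1$, the new weight is $1$ with probability $1/\tilde w$. Otherwise the chain records a \emph{cut}, and the new weight is $\nu$.
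\end{itemize}
The final string has law $Q$ by construction. The cuts divide the chain into \emph{stretches}. The outcome of a stretch is either the pair $(z,a)$ at which the next cut occurs, or the final string. Likewise, the outcome of a trial is either its returned string or, if it does not return, its fallback.

\begin{claim}\label{cl:trial}
Consider a trial and a stretch that both start from $(z_0,w_0)$. The trial has outcome $\bot$ with probability $1-w_0$. It has each other outcome with $w_0$ times the probability that the stretch has it. The expected number of tokens read in its inner loop is at most $w_0/\nu$ times the expected number of draws in the stretch.
\end{claim}

\begin{proof}
Fix an extension $z=z_0x_1\cdots x_i$, and let $p_j$ and $q_j>0$ be the probabilities of $x_j$ given the preceding string. Define $w_j$ by clipping $w_{j-1}q_j/p_j$ to $[\nu,1]$. These are the weights along $z$, both in a stretch that has not been cut and in a trial whose weight is still positive. The stretch reaches $z$ without a cut with probability
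\[
G(z)=\prod_{j=1}^i\min\{q_j,\ p_j/w_{j-1}\}.
\]
The trial starts in context $c(z_0)$. It reads $x_j$ with probability $p_j$, and then keeps a positive weight with probability $\min\{1,w_{j-1}q_j/p_j\}/w_j$. So it reaches $z$ with positive weight with probability
\begin{equation}\label{eq:reach}
\prod_{j=1}^i\frac{\min\{p_j,\ w_{j-1}q_j\}}{w_j}=\frac{w_0}{w_i}\,G(z).
\end{equation}
Summing over $|z|<N$ and using $w_i\ge\nu$ gives the bound on tokens. If $|z|=N$, then the trial returns $z$ with probability $w_i$ times \eqref{eq:reach}, which is $w_0G(z)$.

Now fix a possible value $f$ of the fallback, and consider $Z=(1-w)\,\mathbf 1\{\mathit{fallback}=f\}$. The trial has outcome $f$ with probability equal to the expectation of $Z$ at the end of the inner loop. In one iteration from $(z,w)$, the new weight and the new fallback are conditionally independent. The roulette preserves the mean of the weight, so
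\[
\E[1-w_{\rm new}]=1-\sum_a\min\{p(a\mid z),\,w\,q(a\mid z)\}=1-w+e .
\]
The fallback is unchanged with probability $(1-w)/(1-w+e)$, and it becomes $(z,a)$ with probability $e(a)/(1-w+e)$. Hence
\[
\E[Z_{\rm new}]=Z+\sum_a e(a)\,\mathbf 1\{f=(z,a)\}.
\]
This also holds when $1-w+e=0$, as both sides then vanish. Summing over iterations, the outcome $\bot$ has probability $1-w_0$. By \eqref{eq:reach}, the outcome $(z,a)$ has probability
\[
\frac{w_0}{w_i}\,G(z)\,e(a)=w_0\,G(z)\Big(q(a\mid z)-\frac{p(a\mid z)}{w_i}\Big)_+ .
\]
This is $w_0$ times the probability that the stretch is cut at $(z,a)$.
\end{proof}

The first trial has $w_0=1$, so its outcome is almost surely not $\bot$. After an outcome $(y,o)$, the algorithm repeats trials from $(yo,\nu)$ until one has an outcome other than $\bot$. By the strong Markov property these trials are independent and identically distributed, and their expected number is $1/\nu$. By Claim~\ref{cl:trial}, the sequence of outcomes other than $\bot$ therefore has the same law as the sequence of outcomes of the ideal chain. In particular, $Y\sim Q$.

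Let $J$ be the number of cuts. The released tokens form $J+1$ contiguous pieces of the stream. The first is a possibly empty initial segment, and the last ends at $T$. So $b\le J$. By Claim~\ref{cl:trial} and Wald's identity, the inner loops for one stretch read on average at most $1/\nu$ times its number of draws. There are $N$ draws in total. Line~\ref{line:wait} reads on average at most $\tau/\nu$ tokens per cut. Thus $\E T\le(N+\tau\,\E J)/\nu$, and it remains to bound $\E J$.

\begin{claim}
$\E J\le D/h+1$.
\end{claim}

\begin{proof}
For $w>0$ define
\[
\varphi(w)=\frac1h\Big(\log\frac w\nu+\frac\nu w-1\Big).
\]
Then $\varphi\ge0$, $\varphi(\nu)=0$ and $\varphi(1)=1-(1-\nu)/h\le1$. Consider one step of the ideal chain from $(z,w)$. Since $\E_{a\sim q}[p(a\mid z)/q(a\mid z)]\le1$,
\begin{equation}\label{eq:drift}
\E\,\varphi(\tilde w)\le\varphi(w)+\frac1h\,\KL\big(q(\cdot\mid z)\parallel p(\cdot\mid z)\big).
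\end{equation}
We next show that
\begin{equation}\label{eq:reset}
\E\big[\varphi(w_{\rm new})+\mathbf 1\{\text{cut}\}\ \big|\ \tilde w\big]\le\varphi(\tilde w).
\end{equation}
For $\nu\le\tilde w\le1$ there is equality, and for $\tilde w<\nu$ the left side is zero. For $\tilde w>1$ the left side is $\varphi(1)/\tilde w+1-1/\tilde w=1-(1-\nu)/(h\tilde w)$. The right side exceeds this by $(\log\tilde w+1/\tilde w-1)/h\ge0$.

Sum \eqref{eq:drift} and \eqref{eq:reset} over the $N$ steps. The chain rule for KL divergence gives $\E J\le D/h+\varphi(1)$.
\end{proof}
This completes the proof of the theorem.
\end{proof}

\begin{corollary}[Formal version of Corollary~\ref{inf:cor}]
Let $P\in\cT$ and $h>0$. Each of the following can be achieved by a deletion rule that satisfies the bounds of Theorem~\ref{thm:sim} with the stated $D$.
\begin{enumerate}
\item Let $\ans$ be a function on $\cA^N$, and let $P^0$ be a law of full support. Then $\ans(Y)$ has the same law as under $P_N$, and given $\ans(Y)=j$, the trace $Y$ has law $P^0(\cdot\mid\ans=j)$. Here
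\[
D=\sum_jP_N(\ans=j)\,\KL\big(P^0(\cdot\mid\ans=j)\parallel P_N(\cdot\mid\ans=j)\big).
\]
\item Let $A\subseteq\cA^N$ be nonempty. Then $Y\in A$ almost surely, with $D=\log(1/P_N(A))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sim} to $Q=\sum_jP_N(\ans=j)\,P^0(\cdot\mid\ans=j)$ and to $Q=P_N(\cdot\mid A)$.
\end{proof}

\begin{remark}
In the first case, a student with $n$ clean answers and $P^0$ can generate $n$ released traces by itself. This is a statistical statement, and it ignores the cost of sampling from the conditional laws.
\end{remark}

\subsection{Standard Facts}\label{app:facts}

From here on we work in the regime \eqref{eq:regime}. Implied constants may depend on the fixed parameters. They are uniform over teachers and rules. The filtration $\cF_t$ is generated by $X_1,\dots,X_t$ and all private randomness.

\textbf{Averaging.} Each context is reached from any other in $m$ steps with probability at least $\gamma^m$. So the contexts have a stationary law $\pi\ge\gamma^m$, and they mix geometrically, uniformly over $\cT$. For a function $f(c,a)$, put $\bar f=\sum_{c,a}\pi(c)p(a\mid c)f(c,a)$ and $\hat f(c)=\sum_{t\ge1}(\E[f(c_t,X_t)\mid c_1=c]-\bar f)$. Then
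\begin{equation}\label{eq:poisson}
f(c_t,X_t)=\bar f+\hat f(c_t)-\hat f(c_{t+1})+\xi_t ,
\end{equation}
where the $\xi_t$ are martingale differences, and both $\hat f$ and $\xi_t$ are $O(\|f\|_\infty)$. It follows that
\begin{equation}\label{eq:avg}
\E\sum_{t\le T}f(c_t,X_t)=\bar f\,\E T+O(\|f\|_\infty),\qquad
\Big\|\sum_{t\le W}f(c_t,X_t)-\bar fW\Big\|_{L^2}=O(\|f\|_\infty\sqrt W)
\end{equation}
for integrable stopping times $T$ and deterministic $W\ge1$.

\textbf{Two teachers.} For $P,P'\in\cT$ with stationary laws $\pi,\pi'$, define
\[
\ell(c,a)=\log\frac{p'(a\mid c)}{p(a\mid c)},\qquad \eta=\|\ell\|_\infty,\qquad
\kappa(c)=\sum_ap'(a\mid c)\ell(c,a),\qquad \delta=\sum_c\pi'(c)\kappa(c).
\]
The lower bounds on $p$, $p'$ and $\pi'$ give $\delta\asymp\eta^2$. So \eqref{eq:avg} gives $\KL(P'_N\parallel P_N)=(N+O(1))\delta$. Averaging \eqref{eq:poisson} under the stationary version of $P'$ shows that $\pi'=\pi+O(\eta)$. Expanding $\E_pe^{\ell}=1$ shows that in each context
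\begin{equation}\label{eq:moments}
\E_{p'}\ell=\kappa,\qquad \E_p\ell=-\kappa+O(\eta^3),\qquad \E_p\ell^2=2\kappa+O(\eta^3),\qquad \E_{p'}\ell^2=2\kappa+O(\eta^3).
\end{equation}

\textbf{Central limit theorem.} We use the following case of \citet[Corollary~3.1]{hall}. Suppose that the entries of a martingale difference array are bounded by constants tending to $0$, and that the conditional variances in each row have a sum that converges in probability to a constant $\sigma^2$. Then the row sums converge in law to $\mathcal N(0,\sigma^2)$.

\subsection{The Best Set of Runs}

For a finite set $R$ of integers, let $r(R)$ be its number of maximal intervals, or \emph{runs}. For reals $\zeta_1,\dots,\zeta_T$, define
\[
F(\zeta)=\max_{R\subseteq\{1,\dots,T\}}\Big\{\sum_{t\in R}\zeta_t-r(R)\Big\}.
\]
Put $u(s)=s/(1-e^{-s})$ with $u(0)=1$. Then $u>0$ and $u(s)-u(-s)=s$.

\begin{proposition}\label{prop:runs}
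Fix $s\in\mathbb R$, and let $\eta=O(1)$. Let $\zeta_t=O(\eta)$ be adapted and let $v_t$ be predictable, with
\[
\E[\zeta_t\mid\cF_{t-1}]=s\,v_t+O(\eta^3),\qquad \E[\zeta_t^2\mid\cF_{t-1}]=2v_t+O(\eta^3).
\]
Then for every integrable stopping time $T$,
\[
F(\zeta_1,\dots,\zeta_T)=u(s)\sum_{t\le T}v_t+M+\mathcal E,
\]
where $\E M=0$, $\E M^2=O(\eta^2\,\E T)$ and $\E|\mathcal E|=O(1+\eta^3\,\E T)$.
\end{proposition}

\begin{proof}
Let $F_t=F(\zeta_1,\dots,\zeta_t)$. Let $F^\circ_t$ be the larger of $F_t-1$ and the best value among sets containing $t$, with $F_0=0$ and $F^\circ_0=-1$. A set containing $t$ either extends a run or starts one, so
\[
F_t=\max\{F_{t-1},\,F^\circ_{t-1}+\zeta_t\},\qquad F^\circ_t=\max\{F^\circ_{t-1}+\zeta_t,\,F_t-1\}.
\]
Put $d_t=F^\circ_t-F_t+1$ and $x_t=d_{t-1}+\zeta_t$. Then $d_0=0$, the value $d_t$ is $x_t$ clipped to $[0,1]$, and $F_t-F_{t-1}=(x_t-1)_+$.

Define $\omega$ by $\omega(0)=0$ and $\omega'(x)=(1-e^{-sx})/(1-e^{-s})$, with $\omega'(x)=x$ if $s=0$. This function is convex, with $\omega'(0)=0$, $\omega'(1)=1$ and $\omega''+s\omega'=u(s)$. Taylor's formula gives
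\[
\E[\omega(x_t)\mid\cF_{t-1}]-\omega(d_{t-1})=u(s)\,v_t+O(\eta^3).
\]
The values of $\omega'$ at the two endpoints give
\[
\omega(x_t)=\omega(d_t)+(F_t-F_{t-1})+\varsigma_t,\qquad 0\le\varsigma_t\le O(\eta)\,|x_t-d_t| .
\]
Let $M=\sum_{t\le T}(\omega(x_t)-\E[\omega(x_t)\mid\cF_{t-1}])$. This is a stopped martingale with increments $O(\eta)$, so it has the stated moments. Summing the last two displays yields
\[
F_T=u(s)\sum_{t\le T}v_t+M+O(1+\eta^3T)-\sum_{t\le T}\varsigma_t .
\]
Since $v_t=O(\eta^2)$ and $\varsigma_t\ge0$, we get $\E F_T=O(1+\eta^2\E T)$. The total amount clipped at $1$ is $F_T$, and the total amount clipped at $0$ is $F_T+d_T-\sum_{t\le T}\zeta_t$. Both have expectation $O(1+\eta^2\E T)$. Hence $\E\sum_{t\le T}\varsigma_t=O(1+\eta^3\E T)$.
\end{proof}

\subsection{Which Teachers Can Be Confused}

\begin{theorem}[Formal version of Theorem~\ref{inf:conf}]\label{thm:conf}
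In the regime \eqref{eq:regime}, put $\Delta=k\log(1+\rho)$ and fix $\iota\in(0,1)$. For all large $N$ and all $P,P'\in\cT$, with $D=\KL(P'_N\parallel P_N)$, the following hold.
\begin{enumerate}
\item[(i)] If $D\le(1-\iota)\Delta$, then $P'_N\in\cB(P)$.
\item[(ii)] If $P'_N\in\cB(P)$, then $D\le(4+\iota)\Delta$.
\item[(iii)] If $\cB(P)\cap\cB(P')\ne\emptyset$, then $D\le40\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Apply Theorem~\ref{thm:sim} with $h=(1-\iota/2)\log(1+\rho)$. For large $N$ we have $D/h+1\le k$. Also $e^h(N+\tau k)\le(1+\rho)N$, since $\tau$ is bounded and $k=o(N)$.

\medskip
\emph{Part (iii).} Fix $W\ge1$, and call a string of $m+W$ consecutive tokens a \emph{window}. Let $\Lambda$ be the sum of $\ell$ over the last $W$ tokens of a window, using the contexts inside the window. Define
\[
\alpha=\max_cP(\Lambda>0\mid c),\qquad \alpha'=\max_cP'(\Lambda\le0\mid c),
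\]
where we condition on the first $m$ tokens of the window being $c$.

\begin{claim}
If $\cB(P)\cap\cB(P')\neq\emptyset$, then
\begin{equation}\label{eq:window}
1\le(1+\rho)(\alpha+\alpha')+\frac{(2k+1)(m+W)}N .
\end{equation}
\end{claim}

\begin{proof}
Let $Y$ have a law in the intersection, and first view it as produced from $P$. Each burst is straddled by fewer than $m+W$ windows of $Y$. The other windows of $Y$ are distinct windows of the stream, starting at positions $t\le T$. The event $\{t\le T\}$ belongs to $\cF_{t-1}$. So the expected number of windows of $Y$ with $\Lambda>0$ is at most $\alpha(1+\rho)N+k(m+W)$.

Viewing $Y$ as produced from $P'$, the expected number with $\Lambda\le0$ is at most $\alpha'(1+\rho)N+k(m+W)$. There are more than $N-m-W$ windows in all. Add the two bounds.
\end{proof}

Suppose that (iii) fails for a sequence of pairs with $N\to\infty$. Pass to a subsequence on which $\delta>0$ converges.

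If the limit is positive, then the stationary mean of $\ell$ is positive under $P'$, negative under $P$, and bounded away from zero in both cases. By \eqref{eq:avg} and Chebyshev's inequality, $\alpha+\alpha'=O(1/W)$. A large fixed $W$ then contradicts \eqref{eq:window}, because $k=o(N)$.

So $\delta\to0$ and $\eta\to0$. Fix $x>0$ and take $W=\lceil2x^2/\delta\rceil$. By \eqref{eq:avg}, the sum of $\kappa$ over the contexts of a window converges in probability to $2x^2$, under both teachers and from each initial context. Also $W\eta^3\to0$. By \eqref{eq:moments} and the central limit theorem, $\Lambda$ converges in law to $\mathcal N(-2x^2,4x^2)$ under $P$ and to $\mathcal N(2x^2,4x^2)$ under $P'$. Thus $\alpha$ and $\alpha'$ tend to $\Phi(-x)$, where $\Phi$ is the standard normal distribution function. Now \eqref{eq:window} gives
\[
N\delta\le(1+o(1))\,\frac{4x^2k}{1-2(1+\rho)\Phi(-x)}
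\]
whenever the denominator is positive.

Write $h=\log(1+\rho)$. We use the bound $2\Phi(-x)\le e^{-x^2/2}$, and the bound $2\Phi(-x)\le e^{-x\sqrt{2/\pi}}$, which follows from the log-concavity of $\Phi$. Take $x=h\sqrt{2\pi}$ if $h\le1$, and $x=2\sqrt h$ otherwise. In both cases the denominator is at least $1-e^{-h}\ge(1-e^{-1})\min\{h,1\}$. Therefore
\[
D\le(1+o(1))\,\frac{8\pi}{1-e^{-1}}\,kh .
\]
Since $8\pi/(1-e^{-1})<40$, this is a contradiction.

\medskip
\emph{Part (ii).} Deleting nothing shows that $P'_N\in\cB(P')$. So part (iii) gives $D=O(k)$. Hence $\eta\to0$, $\eta^3N=o(k)$ and $D=N\delta+o(1)$.

Put $s=2\log(1+\rho)$. Let $\zeta_t=\ell(c_t,X_t)/s$ along the raw stream, and let $\zeta'_t=\ell(c(Y_{<t}),Y_t)/s$ along the released trace. By \eqref{eq:moments}, Proposition~\ref{prop:runs} applies with $v_t$ equal to $\kappa/s^2$ evaluated at the current context. Its parameter is $-s$ for $\zeta$. For $\zeta'$ we use the natural filtration of $Y\sim P'_N$, and the parameter is $s$. Together with \eqref{eq:avg}, this gives
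\[
\E F(\zeta')=\frac{u(s)D}{s^2}+o(k),\qquad \E F(\zeta)\le\frac{(1+\rho)\,u(-s)D}{s^2}+o(k).
\]
Take a maximizing set for $\zeta'$ and map it to the corresponding positions of the raw stream. This creates at most $b$ new runs. At most $mb$ released tokens have different contexts in $X$ and in $Y$. Hence $F(\zeta')\le F(\zeta)+b+O(\eta b)$, and taking expectations,
\[
\frac{u(s)-(1+\rho)u(-s)}{s^2}\,D\le(1+o(1))k .
\]
Finally $u(s)-u(-s)=s$ and $\rho\,u(-s)=\rho s/(e^s-1)=s/(2+\rho)$. So
\[
D\le(1+o(1))\,\frac{2+\rho}{1+\rho}\,sk\le(4+o(1))\Delta .\qedhere
\]
\end{proof}

\subsection{The SFT Student}

For a released trace $Y$, let $n(c,a)$ be the expected number of $t\le N$ with $c(Y_{<t})=c$ and $Y_t=a$. Put $n(c)=\sum_an(c,a)$. The SFT student is the Markov source $\hat P$ with kernel $\hat p(a\mid c)=n(c,a)/n(c)$, which maximizes the expected log-likelihood. Claim~\ref{cl:freq} below shows that $n(c)>0$ for large $N$. In terms of $u$, definition \eqref{eq:psi} reads
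\[
\psi(\rho)=\min_s\{\rho\,u(s)+u(-s)\}=\min_s\{(1+\rho)u(s)-s\}.
\]
The objective is smooth and positive, and it tends to infinity as $|s|\to\infty$. So it has a minimizer $s_*$, and $(1+\rho)u'(s_*)=1$.

\begin{theorem}[Formal version of Theorem~\ref{inf:sft}]\label{thm:sft}
In the regime \eqref{eq:regime}, uniformly over $P\in\cT$, the supremum of $\KL(\hat P_N\parallel P_N)$ over deletion rules with budget $(k,\rho)$ is $(1+o(1))\,k\psi(\rho)$.
\end{theorem}

\begin{proof}
Write $\psi=\psi(\rho)$ and $\theta=\sqrt{k/N}\to0$. For a given rule, let $R$ be the set of kept positions. Then $|R|=N$ and $r(R)\le b+1$.

\begin{claim}\label{cl:freq}
For $f=O(1)$, we have $\E\sum_{t\in R}f(c_t,X_t)=N\bar f+O(\theta N)$. Consequently $n(c,a)=N\pi(c)p(a\mid c)+O(\theta N)$.
\end{claim}

\begin{proof}
Sum \eqref{eq:poisson} over $R$. The terms in $\hat f$ telescope on each run, so they contribute $O(k)$ in expectation. For either sign,
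\[
\pm\theta\sum_{t\in R}\xi_t\le F(\pm\theta\xi)+r(R).
\]
Proposition~\ref{prop:runs} with $s=0$ and $v_t=\theta^2\,\E[\xi_t^2\mid\cF_{t-1}]/2$ shows that the right side has expectation $O(k)$. Since $k/\theta=\theta N$, this proves the first statement. For the second, take $f$ to be an indicator and recall that at most $mb$ kept tokens change context.
\end{proof}

Call $g(c,a)$ a \emph{score} if $\sum_ap(a\mid c)g(c,a)=0$ for every $c$, and $\sigma^2(c)=\sum_ap(a\mid c)g(c,a)^2$ satisfies $\sum_c\pi(c)\sigma^2(c)=1$. Scores are uniformly bounded. Write $g_t=g(c_t,X_t)$ and $I(g)=\E\sum_{t\in R}g_t$.

Let $\langle\cdot,\cdot\rangle$ be the inner product with weights $\pi(c)p(a\mid c)$, and let $\chi$ be the norm of $\hat p/p-1$. Claim~\ref{cl:freq} gives $\hat p-p=O(\theta)$. The facts of Appendix~\ref{app:facts}, applied with $\gamma/2$ in place of $\gamma$, then give
\[
\KL(\hat P_N\parallel P_N)=\tfrac12N\chi^2+o(k).
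\]
For each score, Claim~\ref{cl:freq} also gives
\[
I(g)=\sum_{c,a}n(c,a)g(c,a)+O(k)=N\,\langle\hat p/p-1,\ g\rangle+O(k).
\]
As $\hat p/p-1$ is a nonnegative multiple of a score, $N\chi=\max_gI(g)+O(k)$. Since $k=o(\sqrt{kN})$, it suffices to prove that the supremum of $I(g)$ over rules and scores is $(1+o(1))\sqrt{2kN\psi}$. Put $\beta_*=\sqrt{2/\psi}$.

\medskip
\emph{Upper bound.} Let $v_t=\beta_*^2\theta^2\sigma^2(c_t)/2$ and $\zeta_t=\beta_*\theta g_t+s_*v_t$. Proposition~\ref{prop:runs} applies with $\eta=\theta$ and $s=s_*$. Together with \eqref{eq:avg}, it gives
\[
\E F(\zeta)\le\tfrac12\beta_*^2(1+\rho)\,u(s_*)\,k+o(k).
\]
Using $R$ as a candidate in the definition of $F$, and applying Claim~\ref{cl:freq} to $\sigma^2$, we also have
\[
\E F(\zeta)\ge\beta_*\theta I(g)+\tfrac12\beta_*^2s_*k-k-o(k).
\]
So $\beta_*\theta I(g)\le k+\frac12\beta_*^2\psi k+o(k)=(2+o(1))k$. This says that $I(g)\le(1+o(1))\sqrt{2kN\psi}$.

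\medskip
\emph{Lower bound.} Choose a score with $\sigma^2(c)=1$ for every $c$, which is possible because $|\cA|\ge2$. Fix $\iota\in(0,1)$ and let $L=\lfloor(1-\iota)(1+\rho)N\rfloor$. For $\beta>0$ and $\lambda\in\mathbb R$, define
\[
H(\beta,\lambda)=\frac1{\theta^2L}\ \max_{U\subseteq\{1,\dots,L\}}\Big\{\beta\theta\sum_{t\in U}g_t+\lambda\theta^2|U|-r(U)\Big\}.
\]
Apply Proposition~\ref{prop:runs} with $v_t=\beta^2\theta^2/2$ and $s=2\lambda/\beta^2$. Since $\theta^2L\asymp k\to\infty$, for each fixed $(\beta,\lambda)$ we get
\[
H(\beta,\lambda)\to H_\infty(\beta,\lambda)=\tfrac12\beta^2\,u(2\lambda/\beta^2)\qquad\text{in }L^1 .
\]
Let $U_*$ be a maximizing set at $(\beta_*,\lambda_*)$, where $\lambda_*=s_*\beta_*^2/2$. The function $H$ is a maximum of affine functions, and
\[
\Big(\frac1{\theta L}\sum_{t\in U_*}g_t,\ \ \frac{|U_*|}L\Big)
\]
is a subgradient at this point. Each coordinate lies between the backward and forward difference quotients of $H$, for any small fixed step. Those quotients converge in $L^1$, and $H_\infty$ is differentiable. Letting the step tend to $0$ shows that the subgradient converges in $L^1$ to
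\[
\nabla H_\infty(\beta_*,\lambda_*)=\big(\beta_*(u(s_*)-s_*u'(s_*)),\ u'(s_*)\big)=\frac{(\beta_*\psi,\ 1)}{1+\rho}.
\]
The value of $H$ then determines $r(U_*)$. Namely, $r(U_*)/(\theta^2L)$ converges in $L^1$ to
\[
\frac{\beta_*^2\psi+\lambda_*}{1+\rho}-\frac{\beta_*^2u(s_*)}2=\frac{\beta_*^2\psi}{2(1+\rho)}=\frac1{1+\rho}.
\]
In summary, the three ratios
\begin{equation}\label{eq:three}
\frac{|U_*|}N,\qquad\frac{r(U_*)}k,\qquad\frac{\sum_{t\in U_*}g_t}{\sqrt{2kN\psi}}
\end{equation}
all converge to $1-\iota$ in $L^1$.

The rule reads $L$ tokens and computes $U_*$. If $|U_*|\le N$, it keeps $U_*$, and then reads and keeps $N-|U_*|$ further tokens. Otherwise it keeps the first $N$ tokens. In both cases $b\le r(U_*)+1$, and
\[
\E T=L+\E(N-|U_*|)_+=(1+\rho-\iota\rho+o(1))N .
\]
So the rule is within budget for large $N$.

The further tokens contribute zero to $I(g)$, because the $g_t$ are martingale differences. The event $|U_*|>N$ has probability $o(1)$. By the $L^1$ convergence in \eqref{eq:three}, dropping $U_*$ on this event changes $I(g)$ by $o(\sqrt{kN})$. Keeping the first $N$ tokens instead changes it by at most $\E|\sum_{t\le N}g_t|\le\sqrt N$. Therefore $I(g)=(1-\iota+o(1))\sqrt{2kN\psi}$, and $\iota$ was arbitrary.
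\end{proof}

\begin{remark}
Replacing $s$ by $-s$ shows that $\psi(\rho)=\rho\,\psi(1/\rho)$. Since $u(s)+u(-s)=s\coth(s/2)$, we have $\psi(1)=2$. For $s\ge0$ the objective is at least $\rho$. For $s=-t<0$ it is at least $t+(1+\rho)e^{-t}\ge1+\log(1+\rho)$. Hence $\psi(\rho)\ge\log(1+\rho)$. The choice $s=-\log\rho-\log\log\rho$ gives $\psi(\rho)\le(1+o(1))\log\rho$ as $\rho\to\infty$. So $\psi(\rho)\sim\log\rho$ at infinity, and by the symmetry, $\psi(\rho)\sim\rho\log(1/\rho)$ at zero.
\end{remark}

\subsection{The Value of the Game}

\begin{theorem}[Formal version of Theorem~\ref{inf:value}]
In the regime \eqref{eq:regime}, with $\Delta=k\log(1+\rho)$ and any $\varepsilon=\varepsilon_N\in(0,\infty]$,
\[
(1-o(1))\min\{\varepsilon,\Delta\}\ \le\ \Vc\ \le\ V\ \le\ \min\big\{\varepsilon,\ 40\Delta,\ (1+o(1))k\psi(\rho)\big\}
\]
for all large $N$. Moreover, $\Vc\le(4+o(1))\Delta$.
\end{theorem}

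\begin{proof}
\emph{Upper bounds.} Each bound comes from one student.
\begin{itemize}
\item The student that outputs $Q$ has loss at most $\varepsilon$. If $Q$ is covert, its loss is also at most $(4+o(1))\Delta$, by Theorem~\ref{thm:conf}(ii).
\item The student that outputs $P'_N$, for any $P'\in\cT$ with $Q\in\cB(P')$, has loss at most $40\Delta$ by Theorem~\ref{thm:conf}(iii).
\item The SFT student has loss at most $(1+o(1))k\psi(\rho)$ by Theorem~\ref{thm:sft}.
\end{itemize}

\emph{Lower bound.} Fix any decoy $P'\in\cT$ whose probabilities all exceed $\gamma$, such as the uniform source. Choose $g(c,a)$ with mean $0$ and variance $1$ under $p'(\cdot\mid c)$, for every $c$. Fix $\iota\in(0,1)$, and put
\[
D_0=\min\{\varepsilon,(1-\iota)\Delta\},\qquad \lambda=\sqrt{2(1-\iota)D_0/N}\to0,\qquad p^\pm=p'\,(1\pm\lambda g).
\]
For large $N$, these kernels define teachers $P^\pm\in\cT$. In every context, $\KL(p'\parallel p^\pm)=(1+O(\lambda))\lambda^2/2$. So $\KL(P'_N\parallel P^\pm_N)\le D_0$ for large $N$. By Theorem~\ref{thm:conf}(i), the covert law $P'_N$ lies in both $\cB_\varepsilon(P^+)$ and $\cB_\varepsilon(P^-)$.

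For any distribution $\hat p$ on $\cA$ and any context, Jensen's inequality gives
\[
\tfrac12\KL(\hat p\parallel p^+)+\tfrac12\KL(\hat p\parallel p^-)\ge-\log\sum_a\sqrt{p^+p^-}=-\log\sum_ap'\sqrt{1-\lambda^2g^2}\ge\frac{\lambda^2}2 .
\]
By the chain rule, every law $\hat P$ on $\cA^N$, Markov or not, satisfies
\[
\tfrac12\KL(\hat P\parallel P^+_N)+\tfrac12\KL(\hat P\parallel P^-_N)\ge\frac{N\lambda^2}2=(1-\iota)D_0 .
\]
Thus $\Vc\ge(1-\iota)^2\min\{\varepsilon,\Delta\}$ for large $N$, and $\iota$ was arbitrary.
\end{proof}

\begin{remark}
The lower bound holds near every interior point of $\cT$. It also holds for randomized students with finitely many traces, since the two teachers release data with the same law. On a covert law $P'_N$, the SFT student returns $P'$ itself. This gives the remaining entry of Table~\ref{tab:summary}.
\end{remark}

\end{document}
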